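# Chance Outliers and Genuine Outliers of Wishart Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a few eigenvalues of a sample covariance matrix lie above the Marčenko–Pastur sea. Given their positions, can the data tell a large deviation of white noise from a real signal? We answer this for real ($\beta=1$) and complex ($\beta=2$) Gaussian data with known noise level, fixed aspect ratio and a fixed number of outliers. When the outliers are macroscopically separated from the sea and from each other, a chance outlier acts on the sea as a unit Coulomb charge and a genuine one as half a charge. We then compute the minimax error of testing noise against all covariances $\Sigma\ge I$ with $k$ eigenvalues at or above the spike threshold, and find it positive. It tends to zero when the outliers approach the edge of the sea. For non-square data, one such spike and one outlier at distance $\eta\to0$, $\eta\ge N^{-2/3+\delta}$, the optimal error is $\eta^{\beta/32+o(1)}$.

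---

In principal components analysis (PCA), an eigenvalue standing apart from the rest of the spectrum is read as a pattern in the data. Pure noise occasionally produces one too, and an analyst who scans many datasets will eventually meet such a case. Majumdar and Vergassola [1] computed the probability of this event by pulling one charge out of a Coulomb gas and leaving the remaining sea unperturbed. Their rate function measures how surprising the position of an outlier is.

One may then ask whether the position is all the evidence there is. Take two datasets with exactly the same top eigenvalues, one of pure noise and one containing a signal. Can anything else in the data tell them apart? This Letter shows that the sea can, and determines how reliably. The answer runs against intuition: the origin of a large outlier always remains uncertain, whereas that of a small one can be identified with probability tending to one.

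Let $X$ be an $M\times N$ matrix with independent centered Gaussian rows, real ($\beta=1$) or complex ($\beta=2$), of covariance $\Sigma\ge I$. The ratio $c=N/M\le1$ is fixed. The eigenvalues $Nx_1>\dots>Nx_N$ of $X^\dagger X$ have a density proportional to [2]
$$L_A(x)\prod_{i<j}|x_i-x_j|^\beta\prod_i x_i^{\beta\alpha/2}e^{-\beta Nx_i/2},\tag{1}$$
where $\alpha=M-N+1-2/\beta$ and
$$L_A(x)=\int \exp\Big(\frac{\beta N}{2}\sum_i x_iH_{ii}\Big)dU,\qquad H=U^\dagger AU,\qquad A=I-\Sigma^{-1}.\tag{2}$$
Here $U$ is Haar orthogonal or unitary. We write $1>\theta_1\ge\theta_2\ge\dots\ge0$ for the eigenvalues of $A$. White noise has $L_A=1$.

The Marčenko–Pastur law is $d\mu=\sqrt{(b-x)(x-a)}\,dx/(2\pi x)$, with $a=(\kappa-1)^2$, $b=(\kappa+1)^2$ and $\kappa=c^{-1/2}$. For $z\ge b$, define $q=q(z)\in(0,1]$ by $z=1+\kappa^2+\kappa(q+1/q)$, and put
$$g(z)=\int\frac{d\mu(x)}{z-x}=\frac{q}{q+\kappa},\qquad \Lambda(z,w)=-\ln\big(1-q(z)q(w)\big).\tag{3}$$
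We call an eigenvalue of $\Sigma$ *strong* if it is at least $1+\sqrt c$, the threshold for producing an outlier [3]. Equivalently, $\theta_l\ge g(b)$. Let $\mathcal C_k$ be the set of all $\Sigma\ge I$ with at least $k$ strong eigenvalues. Let $\mathcal S_k$ consist of those with exactly $k$ strong eigenvalues and all others equal to 1. Throughout, $\Sigma$ may depend on $N$.

Fix $n\ge1$ and condition on the outliers:
$$x_l=\tau_l\quad(l\le n),\qquad \tau_1>\dots>\tau_n\ge b,\qquad \tau_l\to z_l<\infty .$$
The *sea* is $(x_{n+1},\dots,x_N)$. Its conditional law is denoted by $Q_\Sigma$, and $P=Q_I$. For $1\le k\le n$, let $R_k$ be the smallest value, over all tests using the whole matrix $X$, of
$$\Pr\nolimits_I(\text{“signal”}\mid\tau)+\sup_{\Sigma\in\mathcal C_k}\Pr\nolimits_\Sigma(\text{“noise”}\mid\tau).$$

Several neighbouring facts are known. On the exponential scale, noise creates an outlier by imitating a spike [4], and the response of the sea only affects the prefactor of the tail probability [5]. Onatski, Moreira and Hallin [6] showed that finitely many spikes below the threshold can be detected, imperfectly, through log-determinants. Their variance formula reappears below. For one spike above the threshold, steepest descent in (2) produces an inverse square root of a determinant [7,8]. This is the rank-one form of our half charge, and we do not claim it as new. Ref. [7] concludes, for F-ratios, that only the top eigenvalue matters for local inference on the size of a spike, and leaves several spikes open. Log-determinants at the edge were studied in [9] with critical spikes in view, and the number of critical spikes can be recovered from the limiting edge process [10]. To our knowledge, the comparison at prescribed outliers has not been made. It requires control of (2) for signals of arbitrary rank, and of the gas under conditioning on a rare event.

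The physical picture is simple. An outlier repels the particle at $x_i$ with force $\beta/(\tau_l-x_i)$. If it is genuine, its eigenvector misses part of the true direction. The missed part spreads over the sea and pulls back with exactly half that force.

To state this precisely, let $\nu$ be the law (1) with $L_A=1$ and only $N-n$ particles. It is the spectrum of an $(M-n)\times(N-n)$ white Wishart matrix, divided by $N$. For charges $e\in[0,1]^n$, define the probability law
$$d\nu_e\propto \mathbf 1(x_{n+1}<\tau_n)\prod_{l\le n<i}(\tau_l-x_i)^{\beta e_l}\,d\nu .$$
Then $P=\nu_{(1,\dots,1)}$ and $dQ_\Sigma\propto L_A\,dP$. Put
$$\sigma_k^2=\frac\beta2\sum_{l,l'\le k}\Lambda(z_l,z_{l'}),\tag{4}$$
which is infinite exactly when $z_k=b$. All limits are as $N\to\infty$, and TV denotes total variation distance.

**Theorem 1.** *Let $z_1>\dots>z_n>b$ and $\Sigma\in\mathcal S_k$, with $1\le k\le n$. Let $e_l=1/2$ for $l\le k$ and $e_l=1$ for $l>k$. Then*
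$$\mathrm{TV}(Q_\Sigma,\nu_e)\to0,\qquad \mathrm{TV}(Q_\Sigma,P)\to\operatorname{erf}(\sigma_k/\sqrt8).$$

**Theorem 2.** *For all $z_1\ge\dots\ge z_n\ge b$, we have $\limsup R_k\le\operatorname{erfc}(\sigma_k/\sqrt8)$. Moreover:*

1. *If $z_1>\dots>z_n>b$, then $R_k\to\operatorname{erfc}(\sigma_k/\sqrt8)$.*
2. *If $z_k=b$, then $R_k\to0$.*
3. *If $z_1=b$, there is a function $\hat k$ of the spectrum such that $Q_\Sigma(\hat k=k)\to1$ for all $0\le k\le n$ and $\Sigma\in\mathcal S_k$.*

**Theorem 3.** *Let $c<1$, $n=1$ and $\Sigma\in\mathcal S_1$. Suppose that $\eta=\tau_1-b\to0$ and $\eta\ge N^{-2/3+\delta}$ for some fixed $\delta>0$. Then the smallest possible sum of the two errors in testing $P$ against $Q_\Sigma$ is*
$$1-\mathrm{TV}(Q_\Sigma,P)=\eta^{\beta/32+o(1)} .$$

The strengths of the spikes do not appear in any of these formulas. As an example, take real square data with top eigenvalue $4.5N$. Then $q=1/2$ and $R_1\to0.85$, against 1 for blind guessing. No procedure, cross-validation and resampling included, does better.

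---

We begin by showing that the outliers barely move the sea. Let $\mathcal N(y)$ count the particles of the sea above $y$. Define $\bar x_i$ by $\mu(\bar x_i,\infty)=i/N$, and set $d=N^{-1}\sum_{i>n}|x_i-\bar x_i|$. An event is *overwhelmingly likely* if it fails with probability $O(N^{-p})$ for every $p$. Constants $C$ do not depend on $N$.

**Lemma 1.** *For each $\varepsilon>0$ there is $\varepsilon'>0$ such that, for large $N$ and uniformly in $e$,*
$$\nu_e(d>\varepsilon)\le e^{-\varepsilon'N^2},\qquad \nu_e(x_{n+1}>b+\varepsilon)\le e^{-\varepsilon'N}.\tag{5}$$
*If $c<1$, the following event is overwhelmingly likely under $\nu_e$, uniformly in $e$:*
$$\sup_y|\mathcal N(y)-N\mu(y,\infty)|\le N^\varepsilon,\qquad x_{n+1}\le b+N^{-2/3+\varepsilon}.\tag{6}$$

*Proof.* The densities of $\nu$ and $\nu_e$ are log-supermodular on ordered configurations. By the FKG inequality [11], multiplying either by a decreasing function lowers it stochastically. Hence $\nu_e$ lies below $\nu$.

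Next, condition an $M\times N$ white Wishart matrix on $x_1\le\tau_n$. This event has probability bounded below, by the Tracy–Widom limit [12]. Given the top eigenvalues $y_1>\dots>y_n$, the density of the others relative to $\nu_e$ is proportional to
$$\prod_{l\le n<i}(y_l-x_i)_+^\beta\,(\tau_l-x_i)^{-\beta e_l}.$$
This function is decreasing, since $y_l\le\tau_l$ and $e_l\le1$. So $\nu_e$ lies above the law of the lowest $N-n$ eigenvalues of the conditioned matrix.

For white Wishart matrices, the bounds (5) are standard [13], with the Kolmogorov distance $\sup_y|\mathcal N(y)/N-\mu(y,\infty)|$ in place of $d$. The bound (6) is eigenvalue rigidity [14, Theorem 2.10]. Each failure event is a union of an increasing and a decreasing event, so the two comparisons transfer these bounds to $\nu_e$. On the bounded interval $(0,\tau_n)$, the Kolmogorov distance controls $d$. ∎

For $\Sigma\in\mathcal S_k$ we have $1\le L_A\le e^{CN}$, so the first bound in (5) also holds for $Q_\Sigma$.

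We now turn to the force exerted by the signal. Let $\langle\cdot\rangle$ denote the average over $U$ with the weight in (2), and put
$$u_i=\langle H_{ii}\rangle=\frac{2}{\beta N}\,\frac{\partial\ln L_A}{\partial x_i}\ge0 .$$

We use a theorem of Guionnet and Husson [15, Proposition 1]. Suppose that $A$ has rank at most $j$, with $j$ fixed, and that its eigenvalues converge to $\theta_l$. Suppose that the vectors $x$ are uniformly bounded, that their empirical measures converge to $\mu'$, and that their $j$ largest entries converge to $z_l$. Then
$$\frac{2}{\beta N}\ln L_A(x)\to\sum_{l\le j}J(\mu',\theta_l,z_l),\qquad J=\inf_{w\ge z}\Big[\theta w-\int\ln(w-x)\,d\mu'\Big]-\ln\theta-1,\tag{7}$$
with $J=0$ for $\theta=0$. Their statement has fixed $\theta_l$ and $z_l$ strictly beyond the support. The version above follows because the left side is Lipschitz in $\theta$ and in the sup norm of $x$. For $\mu'=\mu$ and $\theta\ge g(b)$, the infimum is attained at $w=z$.

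Call $\psi$ *admissible* if it is smooth, nonnegative and compactly supported in $[0,b)$, with $\psi(0)=0$ and $\int\psi\,d\mu>0$. Set
$$D=\frac\beta2\sum_i\psi(x_i)u_i,\qquad m(\psi)=\frac\beta2\sum_{l\le k}\int\frac{\psi(x)}{z_l-x}\,d\mu(x).$$

**Lemma 2.** *Let $\psi$ be admissible. Along any sequence of seas with $d\to0$ and of $\Sigma\in\mathcal C_k$, we have $\liminf D\ge m(\psi)$. If $\Sigma\in\mathcal S_k$, then $D\to m(\psi)$.*

*Proof.* Since $\ln L_A$ is convex, for every real $s$,
$$s\sum_i\psi(x_i)u_i\ \ge\ \frac{2}{\beta N}\ln\frac{L_A(x)}{L_A(x-s\psi(x))}.\tag{8}$$
Pass to a subsequence along which each $\theta_l$ converges, each $x_l$ converges to some $z_l\ge b$, and $\operatorname{tr}A$ either diverges or stays bounded. We may take $A$ diagonal.

Suppose first that $\operatorname{tr}A\to\infty$. Let $V$ be an $N\times N$ Gaussian matrix with entries of variance $1/N$, and let $V=U^\dagger R$ be its QR decomposition. Then $U$ is Haar and independent of $R$. The matrix $\mathbb E\,RAR^\dagger$ is diagonal, with entries
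$$\frac{N-i+1}{N}\,\theta_i+\frac1N\sum_{l>i}\theta_l\le2\theta_i .$$
Thus $\mathbb E[VAV^\dagger\mid U]\le2H$. For $s>0$, Jensen's inequality gives
$$\int e^{-\frac{\beta N}{2}s\sum_i\psi(x_i)H_{ii}}\,dU\le\prod_{i,l}\big(1+s\psi(x_i)\theta_l/2\big)^{-\beta/2}.$$
We also have $\sum_i x_iH_{ii}\le\tau_1\operatorname{tr}A$, and $\ln(1+y\theta)\ge\theta\ln(1+y)$ for $y\ge0$. Therefore
$$\frac{2}{\beta N}\ln L_A(x-s\psi(x))\le\operatorname{tr}A\,\Big[\tau_1-\frac1N\sum_i\ln\big(1+s\psi(x_i)/2\big)\Big].$$
For a large fixed $s$, the bracket is eventually below $-1$. Since $L_A(x)\ge1$, (8) gives $D\to\infty$.

Suppose next that $\operatorname{tr}A\le C$. Let $A_j$ retain the $j\ge k$ largest eigenvalues of $A$, so that $\operatorname{tr}(A-A_j)^2\le C^2/j$. For a bounded vector $y$, let $Z$ be the exponent in (2) for $A-A_j$ and $y$, minus its Haar mean. Concentration on the orthogonal and unitary groups [16] gives
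$$\ln\int e^{tZ}dU\le Ct^2N/j .$$
The weighted laws of $U$ associated with $A$ and with $A_j$ have densities at most $e^{CN}$. Jensen's inequality with $t=\pm\sqrt j$ therefore gives $|\langle Z\rangle|\le CN/\sqrt j$ under both. By Jensen's inequality again, the quantity
$$\ln L_A(y)-\ln L_{A_j}(y)-\frac\beta2\operatorname{tr}(A-A_j)\sum_iy_i$$
lies between these two averages, so it is $O(N/\sqrt j)$.

Apply this to $y=x$ and $y=x-s\psi(x)$, with $s>0$ small. The trace term contributes a nonnegative amount to the right side of (8). Let $\mu_s$ be the image of $\mu$ under $x\mapsto x-s\psi(x)$. This map leaves the top $j$ entries unchanged for large $N$, so (7) yields
$$\liminf\ s\sum_i\psi(x_i)u_i\ge\sum_{l\le j}\big[J(\mu,\theta_l,z_l)-J(\mu_s,\theta_l,z_l)\big]-C/\sqrt j .$$
Every bracket is nonnegative, because $\mu_s$ is $\mu$ moved to the left. For $l\le k$, take $w=z_l$ in the infimum for $\mu_s$. This shows that the bracket is at least
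$$\int\ln\Big(1+\frac{s\psi(x)}{z_l-x}\Big)d\mu .$$
Letting $j\to\infty$ and then $s\downarrow0$ proves the lower bound.

If $\Sigma\in\mathcal S_k$, no truncation is needed, and the bound on the $k$ brackets also holds for small $s<0$. Dividing by $s$ gives the matching upper bound. ∎

For separated outliers, the force can be identified particle by particle, and this determines the law of the sea.

*Proof of Theorem 1.* Fix $b'\in(b,z_n)$ and let $\mathcal G=\{x_{n+1}\le b'\}$. We may assume that the $\theta_l$ converge. Put $p_i=\sum_{l\le k}(\tau_l-x_i)^{-1}$, which is bounded on $\mathcal G$. We claim that along any sequence of seas in $\mathcal G$ with $d\to0$,
$$\frac1N\sum_{i>n}(Nu_i-p_i)^2\to0 .\tag{9}$$

Let $\omega_l=\lim\theta_l-g(z_l)$ for $l\le k$, which is positive, and let $\omega_l=0$ for $k<l\le n$. Apply (7) with $x_l$ shifted by a small $s$. It shows that $\frac{2}{\beta N}\ln\langle e^{\beta NsH_{ll}/2}\rangle$ has a limit, whose derivative at $s=0$ is $\omega_l$. By Chernoff's bound, $H_{ll}\to\omega_l$, with exponentially small probabilities of deviation. Since $\sum_iu_i=\operatorname{tr}A$, we obtain $\sum_{i>n}u_i\to\sum_{l\le k}g(z_l)$, that is,
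$$\frac1N\sum_{i>n}(Nu_i-p_i)\to0 .\tag{10}$$

Now integrate $H_{li}$ by parts along real rotations in the $(l,i)$ plane. For $\beta=2$, also use the invariance under the phase of $H_{li}$. The result is the exact identity
$$N(x_l-x_i)\,\langle|H_{li}|^2\rangle=u_l-u_i .\tag{11}$$
Let $B$ be the upper left $k\times k$ block of $H$. By (11), its off-diagonal entries have second moments $O(1/N)$. For $0<\varepsilon<1/2$, the event
$$\mathcal E=\{B\ge(1-\varepsilon)\operatorname{diag}(\omega_1,\dots,\omega_k)\}$$
therefore fails with probability at most $C_\varepsilon/N$. The matrix $H$ has rank $k$, so on $\mathcal E$ the Schur complement of $B$ vanishes. Hence
$$H_{ii}\le\frac1{1-\varepsilon}\sum_{l\le k}\frac{|H_{li}|^2}{\omega_l}\qquad(i>n).$$
Using (11) and $u_l\to\omega_l$, we find for large $N$ that
$$Nu_i-p_i\le C\varepsilon+w_i,\qquad w_i=N\langle H_{ii}\mathbf 1_{\mathcal E^c}\rangle,\qquad\sum_iw_i\le kC_\varepsilon ,$$
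with $C$ independent of $\varepsilon$. So the positive parts of $Nu_i-p_i$ tend to zero in mean square over $i$. The negative parts are bounded, and by (10) they tend to zero in mean. This proves (9).

We next check that $Q_\Sigma(\mathcal G)\to1$. Since $k\le n$, the limit (7) is the same for all sequences of seas with $d\to0$. Hence, for every $\varepsilon'>0$, there is $\varepsilon>0$ such that $\ln L_A$ eventually varies by at most $\varepsilon'N$ on $\{d\le\varepsilon\}$. Together with (5), this gives $Q_\Sigma(\mathcal G^c)\to0$.

In the variables $s_i=\sqrt{Nx_i}$, the law $\nu_e(\cdot\mid\mathcal G)$ lives on a convex set. Its density is $e^{-\beta\sum s_i^2/2}$ times a log-concave function, because $\beta\alpha+1\ge0$. For such a law, relative entropy is at most $1/(2\beta)$ times relative Fisher information [17]. With the charges of the theorem,
$$\frac{\partial}{\partial x_i}\ln\frac{dQ_\Sigma}{d\nu_e}=\frac\beta2(Nu_i-p_i).$$
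The relative entropy of $Q_\Sigma(\cdot\mid\mathcal G)$ with respect to $\nu_e(\cdot\mid\mathcal G)$ is thus at most
$$\frac\beta2\,\mathbb E_{Q_\Sigma}\Big[\frac1N\sum_{i>n}x_i(Nu_i-p_i)^2\,\Big|\,\mathcal G\Big].$$
The integrand is $O(N^2)$, so (5) and (9) show that this tends to zero. Pinsker's inequality gives $\mathrm{TV}(Q_\Sigma,\nu_e)\to0$.

Finally, let $T_l$ be the sum $\sum_{i>n}\ln(\tau_l-\min(x_i,b'))$, centered under $\nu$. These are Lipschitz functions of the Gaussian matrix with bounded constants, so they are uniformly sub-Gaussian. By the central limit theorem of Bai and Silverstein [18], they converge jointly to a Gaussian vector. Its covariance, evaluated in [6], is $(2/\beta)\Lambda(z_l,z_{l'})$.

For any charges $e$, the law $\nu_e$ is proportional on $\mathcal G$ to $\exp(\beta\sum_le_lT_l)\,\nu$. The event $\mathcal G^c$ is negligible for both, by (5) and Cauchy–Schwarz. So $\mathrm{TV}(\nu_e,P)$ converges to the distance between the two corresponding exponential tilts of the Gaussian vector. The tilts differ by $\frac\beta2\sum_{l\le k}T_l$, whose limiting variance is $\sigma_k^2$. Their distance is $\operatorname{erf}(\sigma_k/\sqrt8)$. ∎

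---

A general covariance, or an outlier at the edge, calls for a test that does not rely on knowing the law of the sea. We build it from the loop equation of the gas, combined with Stein's method as in [19].

Write $\psi[x,y]=(\psi(x)-\psi(y))/(x-y)$. With $i,j$ running over the sea, define
$$Y=\frac\beta2\sum_i\Big(1-\frac{\alpha}{Nx_i}\Big)\psi(x_i)-\frac1N\sum_i\psi'(x_i)-\frac\beta N\sum_{i<j}\psi[x_i,x_j]+\frac\beta N\sum_{l\le n}\sum_i\frac{\psi(x_i)}{\tau_l-x_i}.\tag{12}$$
Let $\partial=N^{-1}\sum_i\psi(x_i)\,\partial/\partial x_i$. For admissible $\psi$ and Lipschitz $F$, integration by parts in (1) gives
$$\mathbb E_{Q_\Sigma}[\partial F]=\mathbb E_{Q_\Sigma}[(Y-D)F].\tag{13}$$
There are no boundary terms, since $\psi$ vanishes at $0$ and near $\tau_n$, and the density vanishes at collisions.

Put $\gamma=\kappa^2-1=\lim\alpha/N$ and
$$K\psi(x)=(1-\gamma/x)\psi(x)-2\int\psi[x,y]\,d\mu(y).$$
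Differentiating (12) shows that, as $d\to0$, $\partial Y$ converges to
$$v(\psi)=\frac\beta2\int\psi\,(K\psi)'\,d\mu=\frac\beta2\Big[\iint\psi[x,y]^2\,d\mu\,d\mu+\gamma\int\frac{\psi^2}{x^2}\,d\mu\Big].\tag{14}$$
The second form follows by symmetrizing in $x,y$ and applying to $\chi=\psi\psi'$ the equilibrium relation $\int(1-\gamma/x)\chi\,d\mu=\iint\chi[x,y]\,d\mu\,d\mu$, valid when $\chi(0)=0$.

We also need one explicit inverse of $K$. Let $r(\zeta)=\sqrt{(\zeta-a)(\zeta-b)}$. From (3) we have $r=\kappa(1/q-q)$, $\zeta g(\zeta)=1+\kappa q$ and $d\zeta/r=-dq/q$. These give
$$K\Big[\frac{x}{\zeta-x}\Big]=\frac{r(\zeta)}{\zeta-x}-1,\qquad\int\frac{x\,d\mu}{(\zeta-x)(w-x)}=\frac{q(\zeta)q(w)}{1-q(\zeta)q(w)}.$$
For $z>b$, define $\varphi_z(x)=\int_z^\infty\frac{x\,d\zeta}{(\zeta-x)\,r(\zeta)}$, which is nonnegative on $[0,z)$. Integrating the last two identities yields
$$(K\varphi_z)'(x)=\frac1{z-x},\qquad\int\frac{\varphi_z(x)}{w-x}\,d\mu=\Lambda(z,w)\quad(w\ge b).\tag{15}$$

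*Proof of Theorem 2.* Fix an admissible $\psi$, and write $m=m(\psi)$ and $v=v(\psi)$. By (5), we can choose $\varepsilon_N\to0$ so slowly that $N\varepsilon_N\to\infty$ and $P(d>\varepsilon_N)\le e^{-N^{3/2}}$. Let $\Theta\in[0,1]$ be a fixed smooth function of $d/\varepsilon_N$, equal to 1 for $d\le\varepsilon_N$ and to 0 for $d\ge2\varepsilon_N$. Then $\partial\Theta=O(1/(N\varepsilon_N))$.

Let $h$ be a smooth decreasing function with values in $[0,1]$, and let $\bar h$ be its mean under the normal law $\mathsf N(m,v)$. The Stein equation $vf'(y)-(y-m)f(y)=h(y)-\bar h$ has the solution
$$f(y)=\frac1v\,e^{(y-m)^2/2v}\int_{-\infty}^y\big(h(t)-\bar h\big)e^{-(t-m)^2/2v}\,dt .$$
Both $f$ and $f'$ are bounded, and $f\ge0$ because $h$ decreases. Taking $F=\Theta f(Y)$ in (13) gives, uniformly in $\Sigma$,
$$\mathbb E_{Q_\Sigma}\big[\Theta\,(h(Y)-\bar h)\big]=\mathbb E_{Q_\Sigma}\big[\Theta\,(m-D)f(Y)\big]+o(1).\tag{16}$$
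Lemma 2 holds along every sequence, hence uniformly on the support of $\Theta$. The right side of (16) is therefore at most $o(1)$, uniformly over $\mathcal C_k$.

On $\mathcal S_k$, the right side tends to zero and $\Theta\to1$ in probability, so $Y$ converges in law to $\mathsf N(m,v)$. The same argument with $m=D=0$ shows that $Y$ converges to $\mathsf N(0,v)$ under $P$.

Now declare “noise” exactly when $d\le\varepsilon_N$ and $Y\le m/2$. Approximating the indicator of $y\le m/2$ from above by functions $h$, we get
$$\limsup R_k\le\operatorname{erfc}\big(m/\sqrt{8v}\big).\tag{17}$$

It remains to optimize $\psi$. Take $\zeta_l>z_l$ and $\varphi=\sum_{l\le k}\varphi_{\zeta_l}$. By (15) and the monotonicity of $\Lambda$,
$$m(\varphi)\ge v(\varphi)=\frac\beta2\sum_{l,l'\le k}\Lambda(\zeta_l,\zeta_{l'}).$$
To obtain an admissible $\psi$, cut $\varphi$ off smoothly between $b-2\rho$ and $b-\rho$. As $\rho\to0$, we have $m(\psi)\to m(\varphi)$, since $g(b)<\infty$. On $[0,b]$, the difference $\varphi-\psi$ is bounded, is $O(1/\rho)$-Lipschitz, and vanishes outside a set of $\mu$-measure $O(\rho^{3/2})$. The second form of (14) then gives $v(\varphi-\psi)=O(\rho^{1/2})$. As $v$ is a nonnegative quadratic form, $v(\psi)\to v(\varphi)$.

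Letting $\zeta_l\downarrow z_l$, we conclude that $\sup_\psi m^2/v\ge\sigma_k^2$. With (17), this proves the upper bound and part 2.

For part 1, take $\Sigma\in\mathcal S_k$ with Haar distributed eigenvectors. The likelihood ratio of $X$ against white noise is then proportional to $L_A(x)$, a function of the eigenvalues alone. The conditional laws of the whole data matrix are therefore at distance $\mathrm{TV}(Q_\Sigma,P)$. Hence $R_k\ge1-\mathrm{TV}(Q_\Sigma,P)$, and Theorem 1 applies.

For part 3, all the $z_l$ equal $b$, so $m=km_1$ with $m_1=\frac\beta2\int\psi\,d\mu/(b-x)$. Let $\hat k$ be the integer nearest to $Y/m_1$. Its error probability tends to $\operatorname{erfc}(m_1/\sqrt{8v})$, uniformly over $\mathcal S_0,\dots,\mathcal S_n$. We have just seen that $m_1^2/v$ can be made arbitrarily large. Letting $\psi$ vary slowly enough with $N$ completes the proof. ∎

---

The preceding argument gives no rate. For a single outlier, the Gaussian behaviour of the likelihood ratio can be followed almost down to the Tracy–Widom scale.

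*Proof of Theorem 3.* Write $\tau=b+\eta$, $\theta=\theta_1$, $\Lambda=\Lambda(\tau,\tau)$ and $\varphi=\varphi_\tau$. Put $\sigma^2=\beta\Lambda/2$. Since $1-q(\tau)^2$ is of order $\sqrt\eta$, we have $\sigma^2=\frac\beta4\ln(1/\eta)+O(1)$. Define
$$T=\sum_{i\ge2}\ln(\tau-x_i),\qquad Z_e=\int e^{\beta eT}\,\mathbf 1(x_2<\tau)\,d\nu,\qquad \tfrac12\le e\le1 .$$
Let $\Omega$ be the event (6), with $\varepsilon<\delta/2$. On $\Omega$ we have $x_2\le b+\eta/4$ for large $N$. Below, “const” denotes quantities that depend neither on $e$ nor on the sea.

We first compute $Z_e$. Let $\psi$ be $\varphi$ cut off smoothly between $b+\eta/3$ and $b+2\eta/3$. Let $Y_e$ be (12) with its last term multiplied by $e$. Integration by parts gives $\mathbb E_{\nu_e}Y_e=0$.

On $\Omega$ we may replace $\psi$ by $\varphi$. With $\xi=\sum_{i\ge2}\delta_{x_i}-N\mu$, expanding (12) gives
$$Y_e=\mathrm{const}+\frac\beta2\int K\varphi\,d\xi-\frac{\beta}{2N}\iint\varphi[x,y]\,d\xi\,d\xi+\frac1N\sum_{i\ge2}\Big[\frac{\beta e\,\varphi}{\tau-x}+\Big(1-\frac\beta2\Big)\Big(\frac\varphi x-\varphi'\Big)\Big](x_i).$$
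We treat the three random terms in turn.

- By (15), $\int K\varphi\,d\xi=\mathrm{const}-T$.
- By (6), $|\int d\xi/(\zeta-x)|\le CN^\varepsilon/(\zeta-b)$ for $\zeta\ge\tau$. Since $\varphi[x,y]=\int_\tau^\infty\frac{\zeta\,d\zeta}{r(\zeta)(\zeta-x)(\zeta-y)}$, the double integral is $O(N^{2\varepsilon}\eta^{-3/2})$.
- We have $|\varphi^{(j)}(x)|\le C(\tau-x)^{-j-1/2}$ for $j\le2$, and $\varphi/x$ obeys the same bounds. So the summand in the last term has supremum and total variation $O(\eta^{-3/2})$ on $[0,b+\eta/4]$. By (6) and (15), that term equals $\beta e\Lambda+\mathrm{const}+O(N^{\varepsilon-1}\eta^{-3/2})$.

As $N^{2\varepsilon-1}\eta^{-3/2}\to0$, we obtain, uniformly on $\Omega$,
$$Y_e=\mathrm{const}-\frac\beta2T+\beta e\Lambda+o(1).$$

The complement of $\Omega$ contributes $o(1)$ to the expectations. Indeed, $Y_e$ and the constants are polynomially bounded in $N$, and $T\le CN$. Values $T<-N^2$ are suppressed by the weight $e^{\beta eT}$, because $Z_e\ge e^{-CN\ln N}$. Hence $\mathbb E_{\nu_e}T=\mathrm{const}+2e\Lambda+o(1)$. Integrating $\frac{d}{de}\ln Z_e=\beta\,\mathbb E_{\nu_e}T$ gives, uniformly in $e$,
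$$\ln Z_e=(\text{an affine function of }e)+\beta\Lambda e^2+o(1).\tag{18}$$

We next evaluate $L_A$. For rank one, the variables $H_{ii}/\theta$ have the Dirichlet law with all parameters $\beta/2$. The substitution $\Gamma_i=N(\tau-x_i)H_{ii}$ for $i\ge2$ turns (2) into
$$L_A\propto e^{-\beta T/2}\,\Xi,\qquad\Xi=\mathbb E\,(\theta-S)_+^{\beta/2-1},\qquad S=\frac1N\sum_{i\ge2}\frac{\Gamma_i}{\tau-x_i}.$$
Here the $\Gamma_i$ are independent Gamma variables of shape $\beta/2$ and mean 1, and $y_+^0$ means $\mathbf 1(y>0)$.

Put $\Delta=\theta-g(\tau)$, so that $1\ge\Delta\ge g(b)-g(\tau)\ge\sqrt\eta/C$. On $\Omega$, the mean of $S$ is $g(\tau)+O(N^{\varepsilon-1}/\eta)=g(\tau)+o(\Delta)$. The coefficients of the $\Gamma_i$ are at most $C/(N\eta)$, and their squares sum to at most $C/(N\sqrt\eta)$. For fixed $\rho\in(0,1)$, Bernstein's inequality gives
$$\Pr\big(|S-\mathbb ES|>\rho\Delta\big)\le2\exp\big(-\rho^2N\eta^{3/2}/C\big),$$
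which is smaller than any power of $N$.

For $\beta=2$, we have $\Xi\le1$. For $\beta=1$, any two terms of $S$ already have a sum with density at most $CN$, whatever the sea. An event of probability $p$ thus contributes at most $C\sqrt{Np}$ to $\Xi$. In both cases,
$$\Xi=\Delta^{\beta/2-1}(1+o(1))\ \text{ uniformly on }\Omega,\qquad \Xi\le C\sqrt N\ \text{ everywhere}.$$

Let $\ell=dQ_\Sigma/dP$. Combining these estimates with Lemma 1 and (18), we get, uniformly in $0<s<1$,
$$\mathbb E_P\,\ell^{\,s}=(1+o(1))\frac{Z_{1-s/2}}{Z_1^{1-s}Z_{1/2}^{\,s}}=\exp\Big(-\frac{s(1-s)}2\,\sigma^2+o(1)\Big).\tag{19}$$
Now
$$1-\mathrm{TV}(Q_\Sigma,P)=\mathbb E_P\big[\ell^{1/2}e^{-|\ln\ell|/2}\big]\le e^{-\sigma^2/8+o(1)}.$$
Under the probability law proportional to $\ell^{1/2}P$, (19) shows that $\ln\ell/\sigma$ has a moment generating function converging to $e^{y^2/2}$. So $|\ln\ell|\le\sigma$ with probability at least $1/2$ for large $N$. This gives the lower bound $\frac12e^{-\sigma^2/8-\sigma/2+o(1)}$. Both bounds equal $\eta^{\beta/32+o(1)}$. ∎

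The result takes a simple form in terms of the rate function $\Phi_+$ of [1]. White noise produces an outlier at a fixed distance $\eta$ with probability $e^{-\beta N\Phi_+(\eta)+o(N)}$, and $\Phi_+(\eta)$ is of order $\eta^{3/2}$ for small $\eta$. The condition $z_1=b$ thus singles out exactly the outliers whose probability is not exponentially small. In the setting of Theorem 3, the optimal error is $\Phi_+(\eta)^{\beta/48+o(1)}$. At $\eta=N^{-2/3+\delta}$ it equals $N^{-\beta/48+\beta\delta/32+o(1)}$, so the convergence to zero is slow.

Some extensions remain open. For outliers that merge at a macroscopic distance from the sea, we have proved only the upper bound on $R_k$. The rate in Theorem 3 has not been established for square matrices, for several spikes, or inside the Tracy–Widom window. We expect the same half charge in the Gaussian orthogonal and unitary ensembles with an added signal, but have not treated them here. Nor have we treated an unknown noise level or non-Gaussian data.

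In conclusion, the sea that can be regarded as unperturbed when computing the probability of an outlier keeps a record of how the outlier arose. It feels the full charge of a chance outlier and half the charge of a genuine one. Far from the edge, this difference is comparable to the fluctuations of the sea, and some error is unavoidable. Close to the edge, the sea responds on logarithmically many scales, and the difference is enough to count the genuine components.
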